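\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\C}{{\mathbb C}}
\newcommand{\stril}{\mathop{\mathsf{stril}}\nolimits}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{NP-hardness of Locally Refining Schur Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative refinement improves an approximate Schur decomposition by small corrections of its unitary factor. We study the worst-case complexity of this task. Suppose that $\|A\|_2\le 1$ and that the given factor has backward error $\varepsilon$ and lies within distance $\delta\le1$ of an exact one, both in the spectral norm. One norm-constrained Newton step attains backward error $7\delta^2$ with a correction of norm at most $5\delta/4$, without any assumption on the eigenvalues. We prove that this is optimal up to constants unless $\mathrm P=\mathrm{NP}$. For all $K\ge1$ and $\theta\in(0,1)$ there is a constant $C$ such that reducing $\varepsilon$ to $\theta\varepsilon$ by a correction of norm at most $K\delta$ is NP-hard, even if $\delta\le C\sqrt\varepsilon$. When corrections of norm up to $1$ are allowed, the task is NP-hard for $\delta\le C\varepsilon^{1/4}$. The constants do not depend on the dimension, and the hard matrices are real with distinct rational eigenvalues.
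\end{abstract}

\section{Introduction}

A unitary matrix $Q$ is called a \emph{Schur factor} of $A\in\C^{n\times n}$ if $Q^HAQ$ is upper triangular. We measure the failure of a unitary matrix to be a Schur factor by its backward error
\[
 \rho(Q):=\min\big\{\|\Delta\|_2:\ Q^H(A+\Delta)Q\text{ is upper triangular}\big\}.
\]
Unless stated otherwise, we assume $\|A\|_2\le1$.

This work addresses the following question. We are handed a unitary matrix $\hat Q$ with a small backward error $\varepsilon=\rho(\hat Q)$, and we are assured that some Schur factor lies within a small distance $\delta$ of it. Can we efficiently find a better approximation near $\hat Q$? Staying near $\hat Q$ is what distinguishes refinement from recomputation. It is also what a continuation method needs in order to follow invariant subspaces along a parameter.

Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS} developed a Newton-like method for this task and proved local quadratic convergence for matrices with distinct eigenvalues. Their analysis rests on a separation parameter $\psi(A)$, recalled in Section~\ref{sec:psi}. It bounds the new residual by a multiple of $\varepsilon^2/\psi(A)^2$, in the Frobenius norm. They observed failures for poorly separated eigenvalues and suggested that techniques for eigenvalue clusters from the symmetric case~\cite{OA} might repair them.

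We show that no repair can be efficient, local, and successful for all matrices, unless $\mathrm P=\mathrm{NP}$. A single Newton step survives without separation and yields backward error $7\delta^2$ (Theorem~\ref{thm:upper}). It thus makes progress when $\delta$ is a small multiple of $\sqrt\varepsilon$. Our main result, Theorem~\ref{thm:main}, states that for every $\theta\in(0,1)$ it is NP-hard to reach backward error $\theta\varepsilon$ within distance $r$ of $\hat Q$ when
\[
 \varepsilon=c\,\delta^4/r^2,\qquad \delta\le r\le1,\qquad \delta\le n^{-3},
\]
where $c>0$ depends only on $\theta$. For $r=K\delta$ with fixed $K$, this matches the Newton step up to a constant: a constant factor beyond its range, even a one percent improvement is NP-hard. These instances satisfy $\varepsilon\le C\psi(A)^2$ with $C$ depending only on $K$ and $\theta$ (Theorem~\ref{thm:psi}). So hardness sets in at the same power of $\psi(A)$ at which the estimate of~\cite{BKS} stops guaranteeing progress. For $r=1$ we obtain hardness when $\delta$ is of order $\varepsilon^{1/4}$; we do not know whether this exponent is optimal.

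Without the requirement of locality, a Schur decomposition with small backward error can be computed in (randomized) polynomial time; see~\cite{Colbrook} for a recent algorithm. The analyses of refinement that we know of give sufficient conditions for convergence. For an invariant subspace, Stewart's condition~\cite{Stewart} ensures that a Riccati equation has a unique small solution, and Demmel~\cite{Demmel} showed that three standard methods solve this same equation. A recent method for non-Hermitian eigendecompositions is given in~\cite{Terao}. It is known that a small backward error need not imply the existence of a nearby Schur factor~\cite{MNO}. Our assumption on $\delta$ removes that obstacle, and the remaining one is computational. The closest complexity result we are aware of is due to Gu~\cite{Gu}, who proved that finding a well-conditioned block diagonalization is NP-hard. That problem involves no initial approximation, and we know of no earlier hardness result for refining Schur decompositions. Our reduction starts from a theorem of Austrin, Guruswami, and H{\aa}stad~\cite{AGH}. It passes through signed sums of rank-one matrices, following an idea of Spielman and Zhang~\cite{SZ}.

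\section{A Newton step without separation}

After replacing $A$ by $\hat Q^HA\hat Q$, we may assume $\hat Q=I$, and we do so throughout. Inputs and outputs of algorithms have rational real and imaginary parts, and running times refer to the bit model. We write $\stril(\cdot)$ for the strictly lower triangular part of a matrix.

The method of~\cite{BKS} chooses a skew-Hermitian $W$ for which $A+AW-WA$ is upper triangular to first order. This amounts to a linear equation that may be nearly singular. The standard remedy from trust-region methods is to bound $W$ and solve the equation only approximately. We therefore look for a skew-Hermitian $W$ and an upper triangular $T$ with
\begin{equation}\label{eq:convex}
 \|W\|_2\le\tfrac54\delta,\qquad \|A+AW-WA-T\|_2\le3\delta^2,
\end{equation}
and return the Cayley transform $Q(W)=(I+W/2)(I-W/2)^{-1}$.

\begin{theorem}\label{thm:upper}
Given $A$ with $\|A\|_2\le1$ and $\delta\in(0,1]$ such that $A$ has a Schur factor $Q_*$ with $\|Q_*-I\|_2\le\delta$, one can compute in polynomial time a unitary matrix $Q$ with
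\[
 \|Q-I\|_2\le\tfrac54\delta,\qquad \rho(Q)\le7\delta^2.
\]
\end{theorem}
\begin{proof}
Let $F=Q(W)-I$. An eigenvalue $\mathrm i\omega$ of $W$ corresponds to the eigenvalue $\mathrm i\omega/(1-\mathrm i\omega/2)$ of $F$. Hence $\|F\|_2\le\|W\|_2$ and $\|F-W\|_2\le\|W\|_2^2/2$. The difference between $Q(W)^HAQ(W)$ and $A+AW-WA$ equals $(F-W)^HA+A(F-W)+F^HAF$, so
\begin{equation}\label{eq:cayley}
 \|Q(W)^HAQ(W)-(A+AW-WA)\|_2\le2\|W\|_2^2.
\end{equation}
The same eigenvalue formula gives $Q_*=Q(W_*)$ with $\|W_*\|_2^2\le\delta^2/(1-\delta^2/4)\le4\delta^2/3$. By~\eqref{eq:cayley}, the pair $(W_*,Q_*^HAQ_*)$ satisfies the second inequality in~\eqref{eq:convex} with $8/3$ in place of $3$. Thus the convex set defined by~\eqref{eq:convex} contains a Euclidean ball of radius $\delta^2/12$. It lies in a ball of radius $O(\sqrt n)$ and is described by semidefinite constraints, so the ellipsoid method~\cite{GLS} finds a rational point $(W,T)$ in it in polynomial time. Using~\eqref{eq:cayley} again, $\rho(Q(W))\le3\delta^2+2(5\delta/4)^2\le7\delta^2$.
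\end{proof}

The step need not reduce the distance to $Q_*$, so repeating it does not improve the bound.

\section{Lower bound}

To motivate the construction, consider
\begin{equation}\label{eq:block}
 \begin{bmatrix}d&1\\ s^2&d\end{bmatrix},\qquad 0<s\ll1.
\end{equation}
This matrix is within $s^2$ of triangular form and has the eigenvectors $(1,\pm s)^T$. The vector $(1,s\sigma)^T$ reduces the residual by a factor $\theta<1$ essentially when $|\sigma^2-1|\le\theta$. This set has two components, one on each side of the imaginary axis. Any progress therefore commits to a sign.

We will couple many such blocks so that one part of the correction becomes a large multiple of a signed sum of rank-one matrices. The correction is then small only if the signs make this sum cancel. From now on we fix $0<\theta<\theta'<1$, where $\theta'$ is chosen in terms of $\theta$.

\subsection{A sign problem}

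We use the following result of~\cite{AGH}. For every fixed integer $g\ge1$, it is NP-hard to distinguish between two cases for a hypergraph whose edges all have $2g+1$ vertices:
\begin{description}
\item[Yes:] there is an assignment of signs $\pm1$ to the vertices whose sum over each edge is $\pm1$;
\item[No:] every assignment of signs is constant on some edge.
\end{description}
Put $\alpha=\sqrt{1-\theta'}$ and fix $g$ such that $(2g+1)\alpha>\sqrt{1+\theta'}$. For $\theta'<4/5$ one may take $g=1$, which is the classical problem of $2$-coloring a $3$-uniform hypergraph.

\begin{lemma}\label{lem:sign}
There is a rational $\gamma>0$, depending only on $\theta$, such that from a hypergraph as above one can compute in polynomial time rational $p\times m$ matrices $U,V$ with $\|U\|_2,\|V\|_2\le1$ and the following properties.
\begin{enumerate}
\item In the Yes case, $U\diag(\sigma)V^T=0$ for some $\sigma\in\{\pm1\}^m$.
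\item In the No case, $\|U\diag(\sigma)V^T\|_2\ge\gamma$ for every $\sigma\in\C^m$ with $\max_i|\sigma_i^2-1|\le\theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce an unknown $\sigma_e$ for each edge $e$ and an unknown $\sigma_{v,e}$ for each incidence $v\in e$. For each edge impose
\[
 \sigma_e+\sum_{v\in e}\sigma_{v,e}=0.
\]
For each vertex $v$, list the edges containing it and impose $\sigma_{v,e}-\sigma_{v,e'}=0$ for consecutive edges $e,e'$ of the list. The coefficient matrix $B=[b_1,\ldots,b_q]\in\{0,\pm1\}^{p\times q}$ of this system has at most $3$ nonzero entries per column and at most $2g+2$ per row.

We form matrices $U_0,V_0$ from pairs of corresponding columns. The first $q$ pairs are $(b_i,|b_i|)$, with the absolute value taken entrywise. For every $i$ and every ordered pair $j\ne k$ in the support of $b_i$, we append the pair of unit vectors $(e_j,e_k)$. As in~\cite{SZ}, these extra terms serve to cancel off-diagonal entries. Both matrices have at most $3$ nonzero entries per column and $6g+6$ per row, so their squared spectral norms are at most $18(g+1)$. Fix an integer $\beta\ge\sqrt{18(g+1)}$ and put $U=U_0/\beta$, $V=V_0/\beta$. The diagonal of $U_0\diag(\sigma)V_0^T$ is $B(\sigma_1,\ldots,\sigma_q)^T$.

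In the Yes case the system has a solution in $\{\pm1\}^q$. Giving the appended pair $(i,j,k)$ the sign $-(b_i)_j\sigma_i$ makes all off-diagonal entries vanish as well.

In the No case let $\gamma_0=\min\{2\alpha,(2g+1)\alpha-\sqrt{1+\theta'}\}$, and suppose that all diagonal entries have modulus less than $\gamma_0$. The condition on $\sigma$ gives
\[
 (\operatorname{Re}\sigma_i)^2\ge\operatorname{Re}(\sigma_i^2)\ge\alpha^2,\qquad|\sigma_i|\le\sqrt{1+\theta'}.
\]
By the vertex equations, the sign of $\operatorname{Re}\sigma_{v,e}$ depends only on $v$. This assignment of signs is constant on some edge. The diagonal entry of that edge has modulus at least $(2g+1)\alpha-\sqrt{1+\theta'}$, a contradiction. Any positive rational $\gamma\le\gamma_0/\beta^2$ will do.
\end{proof}

\subsection{Construction of the matrix}

Let $n=2(m+p)$, and let $\delta,r$ be rational with $0<\delta\le r\le1$ and $\delta\le n^{-3}$. For a large integer $a$, depending only on $\theta$, define
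\[
 \kappa=\frac{ar}{\delta},\qquad s=\frac{8\delta^2}{\gamma a^2r},\qquad h=\frac1{9\kappa},\qquad\tau=\frac hn.
\]
Below, constants in $O(\cdot)$ depend only on $\theta$ and not on $a,n,\delta,r$. For matrices, $O(\cdot)$ refers to the spectral norm. We have $\kappa\ge1$ and
\begin{equation}\label{eq:scales}
 \kappa s=\frac{8\delta}{\gamma a},\qquad\kappa^2s=\frac{8r}\gamma=O(1),\qquad\xi:=n^3\kappa s\le\frac8{\gamma a}.
\end{equation}
By the choice of $a$, we may assume that $\xi$ is smaller than any given constant depending on $\theta$. From~\eqref{eq:scales} we obtain
\begin{equation}\label{eq:small}
 \frac{\sqrt n\,s}{\tau}=O(\xi),\qquad\frac{s^2}{\tau^3}=729\,\xi\,\kappa^2s=O(\xi).
\end{equation}

Let $D=\diag(\tau,2\tau,\ldots,m\tau)$ and $\Gamma=3hI+\diag(\tau,2\tau,\ldots,p\tau)$. Their diagonal entries lie in $[0,h]$ and $[3h,4h]$, respectively. Our matrix is
\begin{equation}\label{eq:A}
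 A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
 =\left[\begin{array}{cc|cc}
 D&\kappa(DV^T+V^T\Gamma)&0&I\\
 0&-\Gamma&0&0\\ \hline
 0&0&\Gamma&\kappa(UD-\Gamma U)\\
 s^2I&0&0&D
 \end{array}\right],
\end{equation}
with block sizes $m,p,p,m$. It satisfies $\|A\|_2\le4h+5\kappa h+1\le2$, and we will divide it by $2$ at the end. The only nonzero block below the diagonal is $s^2I$, so $\rho(I)=\|\stril(A)\|_2=s^2$.

Listing the blocks in the order $3,1,4,2$ makes $A$ block upper triangular, with diagonal blocks
\begin{equation}\label{eq:J}
 \Gamma,\qquad J=\begin{bmatrix}D&I\\s^2I&D\end{bmatrix},\qquad-\Gamma.
\end{equation}
The eigenvalues of $A$ are therefore $i\tau\pm s$ for $i\le m$ and $\pm(3h+j\tau)$ for $j\le p$. They are rational, and they are distinct because $s\le\tau/4$ by~\eqref{eq:small}.

\subsection{Analysis of the Riccati equation}

For $G\in\C^{n/2\times n/2}$, we call the range of $\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$ the \emph{graph} of $G$. It is invariant under $A$ if and only if
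\[
 \mathcal R(G):=\begin{bmatrix}-G&I\end{bmatrix}A\begin{bmatrix}I\\G\end{bmatrix}=A_{21}+A_{22}G-GA_{11}-GA_{12}G
\]
vanishes. To decouple this equation, set
\[
 S_1=\begin{bmatrix}I&-\kappa V^T\\0&I\end{bmatrix},\qquad S_2=\begin{bmatrix}I&\kappa U\\0&I\end{bmatrix}.
\]
Then $A_{11}=S_1\diag(D,-\Gamma)S_1^{-1}$, $A_{22}=S_2\diag(\Gamma,D)S_2^{-1}$, and $A_{12}=S_1A_{12}S_2^{-1}$. We write
\[
 G=\begin{bmatrix}Y_1&Z\\X&Y_2\end{bmatrix}=S_2\begin{bmatrix}\tilde Y_1&\tilde Z\\X&\tilde Y_2\end{bmatrix}S_1^{-1},\qquad X\in\C^{m\times m},
\]
which means
\begin{equation}\label{eq:subst}
 \begin{gathered}
 Y_1=\tilde Y_1+\kappa UX,\qquad Y_2=\tilde Y_2+\kappa XV^T,\\
 Z=\kappa^2UXV^T+\kappa U\tilde Y_2+\kappa\tilde Y_1V^T+\tilde Z.
 \end{gathered}
\end{equation}
For a given matrix $R$, partition
\[
 S_2^{-1}(A_{21}-R)S_1=\begin{bmatrix}E_1&E_Z\\E_X&E_2\end{bmatrix}
\]
like $G$. Then $\mathcal R(G)=R$ is equivalent to
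\begin{align}
 X^2+XD-DX&=E_X,\label{eq:X}\\
 \tilde Y_1(D+X)-\Gamma\tilde Y_1&=E_1,\label{eq:Y1}\\
 (X-D)\tilde Y_2-\tilde Y_2\Gamma&=E_2,\label{eq:Y2}\\
 \Gamma\tilde Z+\tilde Z\Gamma&=\tilde Y_1\tilde Y_2-E_Z.\label{eq:Z}
\end{align}
Here $E_X=s^2I-R_X$, where $R_X$ is the lower left block of $R$.

The next lemma shows that every bounded solution of~\eqref{eq:X} is small and nearly diagonal. This is what allows us to treat corrections of norm up to $1$.

\begin{lemma}\label{lem:X}
Let $X$ satisfy~\eqref{eq:X} with $\|X\|_2\le2$ and $\|E_X\|_2\le6s^2$. Then there is $\sigma\in\C^m$ such that
\[
 X=s\big(\diag(\sigma)+O(\xi)\big),\qquad\sigma_i^2=(E_X)_{ii}/s^2+O(\xi).
\]
In particular, $X=O(s)$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:X} is equivalent to the factorization
\begin{equation}\label{eq:factor}
 (zI-D+X)(zI-D-X)=(zI-D)^2-E_X.
\end{equation}
Fix $i$ and let $z$ lie on the circle $|z-i\tau|=\tau/2$. Then $\Phi=(zI-D)^{-1}$ has norm $2/\tau$. By~\eqref{eq:small} and the Neumann series, the right-hand side of~\eqref{eq:factor} has the inverse $\Phi^2+O(s^2/\tau^4)$. Since $\|zI-D+X\|_2\le3$, it follows that
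\[
 (zI-D-X)^{-1}=\Phi+\Phi^2X+O(s^2/\tau^4).
\]
The integral of $\Phi^2$ over the circle vanishes. Hence the spectral projector of $D+X$ for the enclosed disc is $e_ie_i^T+O(s^2/\tau^3)$, which is nonzero by~\eqref{eq:small}. So $D+X$ has an eigenvalue $\lambda_i$ with $|\lambda_i-i\tau|<\tau/2$.

By~\eqref{eq:factor}, a corresponding eigenvector $w$ satisfies
\[
 (\lambda_iI-D)^2w=E_Xw.
\]
Let $\hat w$ be $w$ with its $i$th entry set to zero. Since $|\lambda_i-k\tau|\ge\tau/2$ for $k\ne i$, we have $\|\hat w\|_2\le24(s/\tau)^2\|w\|_2\le\|w\|_2/2$. We may thus normalize $w=e_i+\hat w$, and then $\|w\|_2\le2$. The displayed equation now gives
\[
 \hat w=O(s^2/\tau^2),\qquad(\lambda_iI-D)\hat w=O(s^2/\tau),\qquad\sigma_i:=(\lambda_i-i\tau)/s=O(1).
\]
From $Xw=(\lambda_iI-D)w$ we get
\[
 Xe_i=s\sigma_ie_i+(\lambda_iI-D)\hat w-X\hat w.
\]
Let $N=X/s-\diag(\sigma)$. Collecting the columns and using~\eqref{eq:small},
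\[
 \|N\|_2\le\sqrt m\,\Big(O(s/\tau)+O(s^2/\tau^2)\,\|X/s\|_2\Big)=O(\xi)\,(1+\|N\|_2).
\]
Hence $N=O(\xi)$. Finally, $XD-DX$ has zero diagonal, so $(E_X)_{ii}=(X^2)_{ii}=s^2(\sigma_i^2+O(\xi))$.
\end{proof}

\begin{lemma}\label{lem:Y}
Let $\|R\|_2\le5s^2$ and $X=O(s)$. Then \eqref{eq:Y1}--\eqref{eq:Z} have a unique solution, and
\[
 Y_1=O(\kappa s),\qquad Y_2=O(\kappa s),\qquad Z=\kappa^2UXV^T+O(\kappa^3s^2).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:scales}, $\|X\|_2\le h$ and hence $\|D\pm X\|_2\le2h$. The singular values of $\Gamma$ are at least $3h$. Therefore the linear operators in~\eqref{eq:Y1} and~\eqref{eq:Y2} have inverses of norm at most $1/h=9\kappa$ with respect to the spectral norm. The same holds for~\eqref{eq:Z}, because $\|\Gamma-\frac72hI\|_2\le h/2$.

The form of $S_1,S_2$ gives $E_1,E_2=O(\kappa s^2)$ and $E_Z=O(\kappa^2s^2)$. Thus $\tilde Y_1,\tilde Y_2=O(\kappa^2s^2)$ and $\tilde Z=O(\kappa^5s^4+\kappa^3s^2)=O(\kappa^3s^2)$. Substituting into~\eqref{eq:subst} completes the proof.
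\end{proof}

\subsection{Hardness of refinement}

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is a rational $c\in(0,1]$ with the following property. Let $\delta=\delta(n)$ and $r=r(n)$ be rational numbers, computable in time polynomial in $n$, with $0<\delta\le r\le1$ and $\delta\le n^{-3}$. Consider rational matrices $A$ of even order $n$ that have $n$ distinct rational eigenvalues and satisfy
\[
 \|A\|_2\le1,\qquad\rho(I)=\|\stril(A)\|_2=\varepsilon:=c\,\delta^4/r^2.
\]
It is NP-hard to distinguish between the following two cases.
\begin{enumerate}
\item[(a)] $A$ has a real Schur factor $Q$ with $\|Q-I\|_2\le\delta$.
\item[(b)] No matrix $A+\Delta$ with $\|\Delta\|_2\le\theta\varepsilon$ leaves invariant the graph of a matrix $G\in\C^{n/2\times n/2}$ with $\|G\|_2\le2r$.
\end{enumerate}
In case (b), every unitary $Q=[Q_1,Q_2]$ with $Q_1\in\C^{n\times n/2}$ and $\|Q-I\|_2\le r$ satisfies
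\begin{equation}\label{eq:nob}
 \rho(Q)\ge\|Q_2^HAQ_1\|_2>\theta\varepsilon.
\end{equation}
\end{theorem}
\begin{proof}
The reduction outputs one half of the matrix~\eqref{eq:A}, so that $\varepsilon=s^2/2$ and $c=32/(\gamma^2a^4)$. By scaling, it suffices to verify (a) and (b) for the matrix~\eqref{eq:A} itself, with $s^2$ in place of $\varepsilon$.

\emph{The Yes case implies (a).} Take $\sigma\in\{\pm1\}^m$ from Lemma~\ref{lem:sign}. Then $X=s\diag(\sigma)$ solves~\eqref{eq:X} for $R=0$, and $UXV^T=0$. Lemma~\ref{lem:Y} yields a real $G$ with $\mathcal R(G)=0$. Since $\kappa^2s=O(1)$, it satisfies $G=O(\kappa s)$.

The similarity transformation with $\left[\begin{smallmatrix}I&0\\G&I\end{smallmatrix}\right]$ makes $A$ block upper triangular, with diagonal blocks
\begin{align*}
 A_{11}+A_{12}G&=\begin{bmatrix}D+X&*\\0&-\Gamma\end{bmatrix},&
 A_{22}-GA_{12}&=\begin{bmatrix}\Gamma&*\\0&D-X\end{bmatrix}.
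\end{align*}
Both are upper triangular because $X$ is diagonal. Hence $M^{-1}AM$ is upper triangular for
\[
 M=\begin{bmatrix}I&0\\G&I\end{bmatrix}\begin{bmatrix}I&-G^T\\0&I\end{bmatrix}=I+\begin{bmatrix}0&-G^T\\G&0\end{bmatrix}+O(\|G\|_2^2),
\]
and the orthogonal factor of the QR decomposition $M=QR_M$ is a Schur factor of $A$. We have $\|M^TM-I\|_F=O(\sqrt n\|G\|_2^2)$. When this quantity is at most $1/2$, the perturbation bound for the Cholesky factor~\cite[Theorem~10.8]{Higham} gives $\|R_M-I\|_F\le\sqrt2\,\|M^TM-I\|_F$. Since $\sqrt n\|G\|_2=O(\xi)$, we conclude that
\[
 \|Q-I\|_2=O(\|G\|_2)=O(\kappa s)=O(\delta/a).
\]
This is at most $\delta$ for $a$ sufficiently large.

\emph{The No case implies (b).} Suppose that $\|\Delta\|_2\le\theta s^2$, $\|G\|_2\le2r\le2$, and that the graph of $G$ is invariant under $A+\Delta$. Then
\[
 R:=\mathcal R(G)=-\begin{bmatrix}-G&I\end{bmatrix}\Delta\begin{bmatrix}I\\G\end{bmatrix},\qquad\|R\|_2\le(1+\|G\|_2^2)s^2\le5s^2.
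\]
Lemmas~\ref{lem:X} and~\ref{lem:Y} apply and show that $X,Y_1,Y_2=O(\xi)$. The block $R_X$ does not involve $Z$:
\[
 R_X=-\begin{bmatrix}-X&-Y_2&0&I\end{bmatrix}\Delta\begin{bmatrix}I&0&Y_1^T&X^T\end{bmatrix}^T.
\]
It therefore obeys the sharper bound $\|R_X\|_2\le(\theta+O(\xi))s^2$. Since $E_X=s^2I-R_X$, the vector $\sigma$ from Lemma~\ref{lem:X} satisfies $|\sigma_i^2-1|\le\theta+O(\xi)\le\theta'$ for all $i$. Lemmas~\ref{lem:sign}--\ref{lem:Y} and~\eqref{eq:scales} now give
\[
 \|G\|_2\ge\|Z\|_2\ge\kappa^2s\big(\gamma-O(\xi)\big)\ge\tfrac12\gamma\kappa^2s=4r,
\]
a contradiction.

\emph{Case (b) implies~\eqref{eq:nob}.} The first inequality follows from the definition of $\rho$. For every unit vector $x$ we have $\operatorname{Re}x^HQx=1-\|Qx-x\|_2^2/2\ge1/2$. So the leading block $Q_{11}$ of order $n/2$ satisfies $\|Q_{11}^{-1}\|_2\le2$. The range of $Q_1$ is thus the graph of $G=Q_{21}Q_{11}^{-1}$, and $\|G\|_2\le2r$. It is invariant under $A-Q_2(Q_2^HAQ_1)Q_1^H$, so (b) gives the second inequality.
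\end{proof}

Statement (b) concerns a single invariant subspace. Hence it does not help to refine only a partial Schur decomposition, or to give up orthogonality. Knowing the eigenvalues and eigenvectors of $A$ does not help either, since for~\eqref{eq:A} they can be computed exactly in polynomial time.

\begin{corollary}\label{cor:search}
Fix $K\ge1$, $\theta\in(0,1)$, and $\eta>0$. There is a constant $C=C(K,\theta)$ such that, unless $\mathrm P=\mathrm{NP}$, none of the following tasks can be solved in polynomial time. In each task the input consists of $\delta$ and a real matrix $A$ with $\|A\|_2\le1$ that has distinct real eigenvalues and a Schur factor within distance $\delta$ of $I$. We write $\varepsilon=\rho(I)$, and the output is a unitary matrix $Q$.
\begin{enumerate}
\item Given that $\delta\le C\sqrt\varepsilon$, achieve $\|Q-I\|_2\le K\delta$ and $\rho(Q)\le\theta\varepsilon$.
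\item Achieve $\|Q-I\|_2\le K\delta$ and $\rho(Q)\le\theta\delta^2/C^2$.
\item Given that $\delta\le C\varepsilon^{1/4}$, achieve $\|Q-I\|_2\le1$ and $\rho(Q)\le\theta\varepsilon$.
\item Given that $\delta\le C\varepsilon^{1/4}$, achieve $\|Q-I\|_2\le1$ and $\|\stril(Q^HAQ)\|_F\le\|\stril(A)\|_F^{1+\eta}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Increasing $K$ and $\theta$ if necessary, we may assume that they are rational. Put $C=K/\sqrt c$. For tasks 1 and 2, use Theorem~\ref{thm:main} with $\delta=n^{-3}/K$ and $r=K\delta$, so that $\varepsilon=\delta^2/C^2$. For tasks 3 and 4, use $r=1$ and $\delta=n^{-\ell}$, so that $\delta=(\varepsilon/c)^{1/4}\le C\varepsilon^{1/4}$. Here $\ell\ge3$ is a fixed integer so large that
\[
 \|\stril(A)\|_F^{1+\eta}\le(\sqrt n\,\varepsilon)^{1+\eta}\le\theta\varepsilon.
\]
Run the supposed algorithm for its polynomial time bound. Test in exact arithmetic whether it has returned a unitary matrix with $\|Q-I\|_2\le r$ and $\|Q_2^HAQ_1\|_2\le\theta\varepsilon$. This takes polynomial time, as both inequalities are semidefiniteness tests. The test succeeds in case (a) and fails in case (b).
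\end{proof}

Task 2 shows that the exponent in Theorem~\ref{thm:upper} is optimal. Task 4 rules out a uniform superlinear estimate for the residual used in~\cite{BKS}, even with corrections of norm $1$.

\begin{remark}
For a fixed integer $\ell\ge1$, take $r=1$ and $\delta=n^{-3}2^{-n^\ell}$ in Theorem~\ref{thm:main}. It follows that approximating the distance from $I$ to the nearest Schur factor within a factor $2^{n^\ell}$ is NP-hard.
\end{remark}

\subsection{Separation of the eigenvalues}\label{sec:psi}

For an upper triangular $T$, let $\mathcal L_T(L)=\stril(TL-LT)$ act on strictly lower triangular matrices. Following~\cite{BKS}, let $\phi(T)$ be the smallest singular value of $\mathcal L_T$ with respect to the Frobenius norm, and let $\psi(A)$ be the minimum of $\phi(T)$ over all Schur forms $T$ of $A$.

When $\delta<\psi(A)/4$, there is no choice to be made. Indeed, the eigenvalues of $\mathcal L_T$ are the differences $t_{ii}-t_{jj}$, $i>j$, so the eigenvalues of $A$ are at least $\psi(A)$ apart. If $Q$ is a Schur factor within distance $\delta$ of $I$, then $\|Q^HAQ-A\|_2\le2\delta<\psi(A)/2$. The $i$th diagonal entry of $Q^HAQ$ must therefore be the eigenvalue nearest to $a_{ii}$. Up to the phases of its columns, $Q$ can be obtained by reordering any Schur decomposition. The hard instances miss this condition by only a constant factor.

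\begin{theorem}\label{thm:psi}
For $r=K\delta$, the matrices constructed for Theorem~\ref{thm:main} satisfy
\[
 \delta\le C\psi(A),\qquad\varepsilon\le C\psi(A)^2,\qquad\|\stril(A)\|_F\le C\sqrt n\,\psi(A)^2,
\]
where $C$ depends only on $K$ and $\theta$.
\end{theorem}
\begin{proof}
Since $\varepsilon=c\delta^2/K^2$, it suffices to prove the first inequality for the matrix~\eqref{eq:A}. Note that $h=1/(9aK)$ is now a constant.

A diagonal similarity with condition number $1/h$ turns $J$ in~\eqref{eq:J} into
\[
 J'=\begin{bmatrix}D&hI\\(s^2/h)I&D\end{bmatrix},\qquad\|J'\|_2\le2h.
\]
As in Lemma~\ref{lem:Y}, the Sylvester operators for the three pairs among $\Gamma,J',-\Gamma$ have inverses of norm at most $1/h$. We eliminate the three off-diagonal blocks of the block triangular form with these operators and undo the scaling. This gives $A=SA_0S^{-1}$ with $A_0=\diag(\Gamma,J,-\Gamma)$, where $\chi=\|S\|_2\|S^{-1}\|_2$ is bounded in terms of $h$.

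Let $T=Q^HAQ$ be any Schur form, and take a QR decomposition $S^{-1}Q=Q_0R_0$. Then $T_0=R_0TR_0^{-1}=Q_0^HA_0Q_0$ is a Schur form of $A_0$. The map $\mathcal S(L)=\stril(R_0LR_0^{-1})$ and its inverse $L\mapsto\stril(R_0^{-1}LR_0)$ have norm at most $\chi$. Since upper triangular matrices are closed under multiplication, $\mathcal S\circ\mathcal L_T=\mathcal L_{T_0}\circ\mathcal S$. Hence $\phi(T)\ge\phi(T_0)/\chi^2$.

Up to a permutation, $A_0$ is a direct sum of scalars and blocks of the form~\eqref{eq:block}, with spectra at least $\tau/2$ apart. Each invariant subspace is a sum of invariant subspaces of these blocks. So $T_0$ is a permuted direct sum of triangular blocks of order at most $2$, whose off-diagonal entries have modulus $1-s^2$. Accordingly, $\mathcal L_{T_0}$ splits orthogonally into one operator for each ordered pair of blocks.

For a $2\times2$ block paired with itself, this operator is multiplication by $\pm2s$. For two different blocks it has the form $\mathcal D+\mathcal N$, where $\mathcal D$ scales the entries, $\|\mathcal D^{-1}\|\le2/\tau$, and $\|\mathcal N\|\le2$. The operator $\mathcal N$ moves entries to the earlier of two rows or to the later of two columns. Thus $(\mathcal D^{-1}\mathcal N)^3=0$ and $\|(\mathcal D+\mathcal N)^{-1}\|=O(\tau^{-3})$. Altogether,
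\[
 1/\psi(A)\le\chi^2\,O(s^{-1}+\tau^{-3}).
\]
It remains to note that $s=8\delta/(\gamma a^2K)$ and $\tau^3=h^3n^{-3}\ge h^3\delta$.
\end{proof}

\section{Conclusions}

From a starting point within distance $\delta$ of a Schur factor, one constrained Newton step reaches a backward error of order $\delta^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method with corrections of order $\delta$ improves on this by more than a constant factor in the worst case. A polynomial-time refinement procedure that succeeds on all matrices with distinct eigenvalues must then sometimes move far from its input, even though an exact Schur factor is nearby.

Two questions remain open. For corrections of norm up to $1$, halving the backward error is possible in polynomial time when $\delta$ is a small multiple of $\varepsilon^{1/2}$, and it is NP-hard when $\delta$ is a large multiple of $\varepsilon^{1/4}$. We have not determined the threshold in between. Also, our instances contain many nearly defective pairs of eigenvalues. It would be useful to know how the cost of refinement depends on the number and size of such clusters.

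\end{document}
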